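**Research Article**

Claude

*Autonomous unpublished manuscript*

# Convergence Rates of the Inertial Iteration for Linearly Regular Split Common Fixed-Point Problems: The Role of the Solution Set

Dang and Gao (2013) proved weak convergence of an inertial algorithm for the split common fixed-point problem whose $k$th inertial parameter is at most $\min\{\theta,(k\|x^k-x^{k-1}\|)^{-2}\}$, with $\theta<1$. We ask how fast it converges on boundedly linearly regular problems, where the algorithm without inertia converges linearly. On such problems the error is always $O(k^{-1/2})$. It is $O(1/k)$ if the solution set has nonempty relative interior, and it decays linearly, for every $\theta<1$, if that set has nonempty interior. For each closed convex solution set of codimension at least two, we determine the worst case. Convergence is linear when the parameters satisfy an explicit inequality. Otherwise, suitable nonexpansive operators attain the order $1/k$ if the relative interior is nonempty, and the order $k^{-1/2}$, along a subsequence, if it is empty.

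## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1}$$

Its standard solver is Byrne's CQ algorithm [2],

$$x^{k+1}=P_C\big(x^k-\gamma A^*(I-P_Q)Ax^k\big),\qquad 0<\gamma<2/\|A\|^2.\tag{2}$$

In the split common fixed-point problem (SCFP) [3], $C$ and $Q$ are the fixed-point sets of operators $U$ and $T$. Moudafi [4] treated quasi-nonexpansive $U$ and $T$. Dang and Gao [5] applied his iteration at the extrapolated point $x^k+\theta_k(x^k-x^{k-1})$. Assuming demiclosedness, they proved weak convergence under the rule

$$0\le\theta_k\le\bar\theta_k:=\min\Big\{\theta,\frac1{(k\|x^k-x^{k-1}\|)^2}\Big\},\qquad\theta<1,\tag{3}$$

which enforces the summability condition of Alvarez and Attouch [6] and Maingé [7].

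Without inertia, such methods converge linearly under bounded linear regularity [8–10]. With inertia, Maulén, Fierro, and Peypouquet [11] proved linear convergence for quasi-contractive operators, which have a single fixed point, under an inequality restricting the inertial parameter. Ogbuisi, Shehu, and Yao [12] obtained it for a linearly regular split problem, with inertia used at alternate steps. Neither result covers (3), where $\theta$ may be arbitrarily close to $1$.

We ask what remains of the linear rate under (3). For boundedly linearly regular problems, Theorem 6 gives strong convergence to some $x^*\in\Gamma$ with the following bounds.

| Solution set | Bound on $\lVert x^k-x^*\rVert$ |
|---|---|
| nonempty interior | linear, for every $\theta<1$ |
| nonempty relative interior | $O(1/k)$ |
| arbitrary | $O(1/\sqrt k)$ |

For every set of codimension at least two, the applicable sublinear bound is the exact worst case, unless the parameters satisfy inequality (13) below. In that case convergence is linear (Corollary 11). Thus no intermediate worst-case rate occurs among these sets.

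The slowest rate is an infinite-dimensional effect. The iterates stay within $O(1/k)$ of $\Gamma$, but their oscillation across $\Gamma$ pushes them along it. An analogous drift is known for gradient methods near a smooth manifold of minimizers [13]. We show that the rate $k^{-1/2}$ occurs, up to a logarithmic factor, even for the inertial form of (2) with a large step size.

Section 2 contains the definitions and two lemmas on convex sets. Section 3 states the algorithm, proves the rates, and shows that they are sharp.

## 2. Preliminaries

An operator $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}(T)$. Its fixed-point set is then closed and convex. From now on, $U:H_1\to H_1$ and $T:H_2\to H_2$ are quasi-nonexpansive, $C=\operatorname{Fix}(U)$, $Q=\operatorname{Fix}(T)$, and $\Gamma\ne\emptyset$.

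The relative interior $\operatorname{ri}\Gamma$ is the interior of $\Gamma$ in its closed affine hull, and the codimension of $\Gamma$ is that of this hull. Linear convergence means an error $O(q^k)$ for some $q<1$. The letters $c$ and $M$ denote positive constants that may change from line to line.

**Definition 1** (cf. [8, 10]). The SCFP is *boundedly linearly regular*, or briefly *regular*, if for all bounded sets $B_1\subset H_1$ and $B_2\subset H_2$ there is $\kappa>0$ such that, for $x\in B_1$ and $w\in B_2$,

$$\begin{gathered}\operatorname{dist}(x,C)\le\kappa\|x-Ux\|,\qquad \operatorname{dist}(w,Q)\le\kappa\|w-Tw\|,\\ \operatorname{dist}(x,\Gamma)\le\kappa\big(\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q)\big).\end{gathered}\tag{4}$$

We use three elementary facts. The first is the identity

$$\|x+t(x-x')-z\|^2=(1+t)\|x-z\|^2-t\|x'-z\|^2+t(1+t)\|x-x'\|^2.\tag{5}$$

Second, if $a_k,B\ge0$, $0\le q<1$, and $p>0$, then

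$$a_{k+1}\le qa_k+Bk^{-p}\ \ (k\ge1)\quad\Longrightarrow\quad a_k\le M(a_1+B)k^{-p},\tag{6}$$

where $M$ depends only on $q$ and $p$.

Third, for $\theta_k\in[0,\theta]$ with $\theta<1$, the weights of Attouch and Cabot [14] satisfy

$$t_k:=1+\theta_k+\theta_k\theta_{k+1}+\cdots=1+\theta_kt_{k+1},\qquad 1\le t_k\le\frac1{1-\theta}.\tag{7}$$

For a scalar or vector sequence, put $\hat a_k=a_k+(t_k-1)(a_k-a_{k-1})$. Then

$$\hat a_{k+1}-\hat a_k=t_{k+1}\big[a_{k+1}-a_k-\theta_k(a_k-a_{k-1})\big].\tag{8}$$

The next two lemmas separate the rates $1/k$ and $1/\sqrt k$. For a general convex set, inequality (9) below gives only $\|v-x^*\|\le2\operatorname{dist}(v,\Gamma)+\sqrt E$. A relative interior point removes the square root. The normalization in the proof follows the study of limiting directions of Fejér sequences in [15].

**Lemma 2.** *Let $\Gamma$ be closed and convex with $\operatorname{ri}\Gamma\ne\emptyset$, and let $x^*\in\Gamma$. There are $r_0,M>0$ such that, whenever $\|v-x^*\|\le r_0$, $E\ge0$, and*

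$$\|x^*-z\|^2\le\|v-z\|^2+E\qquad\forall z\in\Gamma,\tag{9}$$

*we have $\|v-x^*\|\le M(\operatorname{dist}(v,\Gamma)+E)$.*

*Proof.* Take $x^*=0$. If the claim fails, there are pairs $(v_n,E_n)$ satisfying (9) with $0\ne v_n\to0$ and $\operatorname{dist}(v_n,\Gamma)+E_n=o(\|v_n\|)$. We may assume that $e_n=v_n/\|v_n\|$ converges weakly to some $e$. By (9),

$$\sup_{z\in\Gamma}\langle e_n,z\rangle\le\frac{\|v_n\|}2+\frac{E_n}{2\|v_n\|}\longrightarrow0.$$

Hence $\langle e,z\rangle\le0$ on $\Gamma$, and so $\langle e,v_n\rangle\le\|e\|\operatorname{dist}(v_n,\Gamma)$. Dividing by $\|v_n\|$ and passing to the limit gives $e=0$.

Let $V$ be the closed span of $\Gamma$. Then $\Gamma$ contains a ball of $V$ with some center $z_0$ and radius $r>0$, so

$$\langle e_n,z_0\rangle+r\|P_Ve_n\|\le o(1).$$

The first term tends to $0$. Since $\operatorname{dist}(e_n,V)\to0$, the second tends to $r$. This is a contradiction. □

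The second lemma finds directions in which $\Gamma$ extends a distance of order $\varepsilon$ forward and at most $O(\varepsilon)$ backward. Its proof was suggested by Lévy's work on real interpolation [16].

**Lemma 3.** *Let $\Gamma$ be closed and convex with $\operatorname{ri}\Gamma=\emptyset$, and let $\pi\in\Gamma$. There are arbitrarily small $\varepsilon>0$ for which some $z\in\Gamma$ and some unit vector $e$ satisfy*

$$\|z-\pi\|=\varepsilon,\qquad L(p):=\langle e,\,p-\pi+8(z-\pi)\rangle\ge\varepsilon\quad\forall p\in\Gamma.\tag{10}$$

*In particular, $\langle e,z-\pi\rangle\ge\varepsilon/8$.*

*Proof.* Take $\pi=0$. It suffices to find arbitrarily small $z\in\Gamma$ with $\operatorname{dist}(-8z,\Gamma)>\|z\|$, since the unit vector in the direction of $P_\Gamma(-8z)+8z$ then satisfies (10).

Suppose instead that, for some $r>0$, we have $\operatorname{dist}(-8z,\Gamma)\le\|z\|$ whenever $z\in\Gamma$ and $\|z\|\le r$. For such $z$, the points $z'=P_\Gamma(-8z)$ and $z''=(z'+8z)/9$ belong to $\Gamma$, and

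$$z=\tfrac98z''-\tfrac18z',\qquad\|z'\|\le8\|z\|,\qquad\|z''\|\le\|z\|/9.$$

Thus both $\frac98\|z''\|^{1/2}$ and $\frac18\|z'\|^{1/2}$ are at most $\frac38\|z\|^{1/2}$.

Fix $f$ with $\sigma_f:=\sup_\Gamma\langle f,\cdot\rangle<\infty$. Let $\Phi_+$ and $\Phi_-$ be the least nonnegative constants such that

$$\langle f,z\rangle\le\Phi_+\|z\|^{1/2}\ \ (z\in\Gamma),\qquad-\langle f,z\rangle\le\Phi_-\|z\|^{1/2}\ \ (z\in\Gamma,\ \|z\|\le r).$$

Both are finite. The decomposition of $z$ gives $\Phi_-\le\frac38(\Phi_-+\Phi_+)$, so $\Phi_-\le\Phi_+$. If $\|z\|\le r/8$, then $\|z'\|\le r$, and the decomposition also gives $\langle f,z\rangle\le\frac34\Phi_+\|z\|^{1/2}$. For the remaining $z\in\Gamma$, we have $\langle f,z\rangle\le\sigma_f(8/r)^{1/2}\|z\|^{1/2}$. By minimality, $\Phi_+\le\sigma_f(8/r)^{1/2}$.

Consequently, $|\langle f,2z\rangle|\le\sigma_f$ whenever $z\in\Gamma$ and $\|z\|\le r/32$. As $f$ was arbitrary, the separation theorem gives $\pm2z\in\Gamma$ for these $z$. By convexity and repeated doubling, $\Gamma$ contains $\mathbb Rz\cap B(0,r/32)$ for every $z\in\Gamma$. The convex cone generated by $\Gamma$ is therefore a linear subspace whose intersection with $B(0,r/32)$ lies in $\Gamma$. Since $\Gamma$ is closed, $0\in\operatorname{ri}\Gamma$, a contradiction. □

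## 3. The Inertial Algorithm and Its Rate of Convergence

### 3.1. The Inertial Algorithm

Put $\lambda=\|A\|^2$. The parameters $\gamma,\eta$ of [5] enter only through $\tau=\gamma\eta\lambda$, so the algorithm can be written as follows.

**Algorithm 4** (see [5]).

*Initialization:* Fix $\tau,\theta\in(0,1)$, $0<\delta\le\alpha<1$, and $x^0,x^1\in H_1$. Put $u=I+(\tau/\lambda)A^*(T-I)A$.

*Iterative step:* For $k\ge1$, choose $\alpha_k\in[\delta,\alpha]$ and $\theta_k$ satisfying (3), where $\bar\theta_k=\theta$ if $x^k=x^{k-1}$. Compute

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=S_ky^k,\qquad S_k:=\big((1-\alpha_k)I+\alpha_kU\big)\circ u.\tag{11}$$

We call the sequence *maximal* if $\theta_k=\bar\theta_k$ and $\alpha_k=\alpha$ for all $k$. Write $d^k=x^k-x^{k-1}$ and $s^k=x^{k+1}-y^k$. Then

$$d^{k+1}=\theta_kd^k+s^k,\qquad\theta_k\|d^k\|^2\le k^{-2},\qquad\theta_k\|d^k\|\le k^{-1}.\tag{12}$$

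The parameter inequality announced in the introduction is

$$\theta(1+\theta)\le\nu(1-\theta)^2,\qquad\text{where }\ \frac1\nu:=\frac\alpha{1-\alpha}+\frac\tau{1-\tau}.\tag{13}$$

For $\alpha=\tau=1/2$, it reads $\theta\le\sqrt5-2$. Its strict form is the usual condition for weak convergence with constant inertia [11]. We assume (13) only where we say so.

The following estimates are standard; see [4, 5, 10], and [17] for the constant $\nu$.

**Lemma 5.** *For all $k$, $y\in H_1$, and $z\in\Gamma$,*

$$\|S_ky-z\|^2\le\|y-z\|^2-\nu\|S_ky-y\|^2.\tag{14}$$

*If the problem is regular, then for each bounded set $B$ there is $q\in(0,1)$ such that*

$$\|S_ky-P_\Gamma y\|\le q\operatorname{dist}(y,\Gamma)\qquad\forall y\in B,\ k\ge1.\tag{15}$$

*Proof.* Let $g=(T-I)Ay$ and $w=u(y)$. Quasi-nonexpansiveness of $T$ gives $2\langle Ay-Az,g\rangle\le-\|g\|^2$. Also $\|w-y\|^2\le\tau^2\|g\|^2/\lambda$. Expanding the squares and using quasi-nonexpansiveness of $U$, we obtain

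$$\|S_ky-z\|^2\le\|y-z\|^2-\frac{\tau(1-\tau)}\lambda\|g\|^2-\alpha_k(1-\alpha_k)\|Uw-w\|^2.\tag{16}$$

The subtracted terms are at least $\frac{1-\tau}\tau\|w-y\|^2$ and $\frac{1-\alpha}\alpha\|S_ky-w\|^2$, respectively. The Cauchy–Schwarz inequality yields (14).

For $y\in B$, the points $w$ and $Ay$ stay in bounded sets. Since $\operatorname{dist}(y,C)\le\|y-w\|+\operatorname{dist}(w,C)$, condition (4) gives $\operatorname{dist}(y,\Gamma)\le M(\|g\|+\|Uw-w\|)$. Taking $z=P_\Gamma y$ in (16) proves (15). □

### 3.2. Rate of Convergence of the Inertial Algorithm

**Theorem 6.** *Let the SCFP be regular. Every sequence generated by Algorithm 4 converges strongly to some $x^*\in\Gamma$, and the following hold.*

(a) *$\operatorname{dist}(x^k,\Gamma)=O(1/k)$ and $\|x^k-x^*\|=O(1/\sqrt k)$.*

(b) *If $\operatorname{ri}\Gamma\ne\emptyset$, in particular if $\dim H_1<\infty$, then $\|x^k-x^*\|=O(1/k)$.*

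(c) *If $\operatorname{int}\Gamma\ne\emptyset$, then the convergence is linear, and $\bar\theta_k=\theta$ for all large $k$.*

*Proof.* Fix $z\in\Gamma$. Put $\varphi_k=\|x^k-z\|^2$ and $v^k=x^k+(t_k-1)d^k$. By (5) and (8),

$$v^{k+1}-v^k=t_{k+1}s^k,\qquad\hat\varphi_k=\|v^k-z\|^2-t_k(t_k-1)\|d^k\|^2.\tag{17}$$

The same identities and (14) give

$$\hat\varphi_{k+1}-\hat\varphi_k\le t_{k+1}\big[\theta_k(1+\theta_k)\|d^k\|^2-\nu\|s^k\|^2\big].\tag{18}$$

Summing and using (7) and (12), we find, for $n\ge k$,

$$\|v^n-z\|^2\le\|v^k-z\|^2+E_k,\qquad E_k:=\frac2{(1-\theta)^2}\sum_{j\ge k}\theta_j\|d^j\|^2=O(1/k).\tag{19}$$

Note that $E_k$ does not depend on $z$. Both $\|v^k-x^k\|$ and $\|y^k-x^k\|$ are $O(1/k)$. Hence all three sequences are bounded, and (15) applies to the points $y^k$ with a single $q$.

In particular, $(1-q)\operatorname{dist}(y^k,\Gamma)\le\|s^k\|\le\|d^k\|+\|d^{k+1}\|$. Since $\|v^k-y^k\|\le M\|d^k\|$, it follows that

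$$\operatorname{dist}(v^k,\Gamma)\le M\big(\|d^k\|+\|d^{k+1}\|\big).\tag{20}$$

(a) By (12) and (15),
$$\operatorname{dist}(x^{k+1},\Gamma)\le q\big(\operatorname{dist}(x^k,\Gamma)+1/k\big).$$
By (6), $\operatorname{dist}(x^k,\Gamma)$ and $\operatorname{dist}(v^k,\Gamma)$ are $O(1/k)$. Taking $z=P_\Gamma v^k$ in (19) gives

$$\|v^n-v^k\|\le2\operatorname{dist}(v^k,\Gamma)+\sqrt{E_k}=O(1/\sqrt k)\qquad(n\ge k).$$

Thus $v^k$ and $x^k$ converge at this rate to a point $x^*\in\Gamma$.

(b) Let $n\to\infty$ in (19) and apply Lemma 2. For large $k$,

$$\|v^k-x^*\|\le M\big(\operatorname{dist}(v^k,\Gamma)+E_k\big).\tag{21}$$

The right-hand side is $O(1/k)$, which proves (b).

(c) Suppose that $\Gamma$ contains the closed ball $B(z_0,r)$. As in the theory of quasi-Fejér sequences [18], this forces the trajectory to have finite length. We need an estimate for its tail.

By (14), $\langle s^j,z-y^j\rangle\ge0$ for all $z\in\Gamma$, so $\langle s^j,z_0-y^j\rangle\ge r\|s^j\|$. Since $y^j\to x^*$, we have $\langle s^j,z_0-x^*\rangle\ge\frac r2\|s^j\|$ for large $j$. Multiplying by $t_{j+1}\ge1$ and summing, we get from (17)

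$$\frac r2\sum_{j\ge k}\|s^j\|\le\langle x^*-v^k,z_0-x^*\rangle\le M\|v^k-x^*\|$$

for large $k$. By (12), the tail length $\ell_k=\sum_{j\ge k}\|d^j\|$ is finite and satisfies

$$\ell_k\le\frac1{1-\theta}\Big(\|d^k\|+\sum_{j\ge k}\|s^j\|\Big)\le M\big(\|d^k\|+\|d^{k+1}\|+E_k\big),$$

where the last step uses (20) and (21).

The last inequality in (12) gives $E_k\le M\ell_k/k$. For large $k$, this term can be absorbed into the left-hand side, leaving $\ell_k\le M(\ell_k-\ell_{k+2})$. Hence $\ell_k$ decays linearly, and so does $\|x^k-x^*\|\le\ell_{k+1}$. Finally, $k\|d^k\|\to0$, so eventually $\bar\theta_k=\theta$. □

For small inertia, the shape of $\Gamma$ plays no role. The next proof combines the energy method of [6, 11] with the weights (7).

**Proposition 7.** *If the SCFP is regular and (13) holds, then every sequence generated by Algorithm 4 converges linearly.*

*Proof.* We keep the preceding notation. Put $\mu=\nu(1-\theta)$, so that $\mu\ge\theta(1+\theta)/(1-\theta)$, and set

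$$W_k(z):=\hat\varphi_k+\mu t_k\|d^k\|^2=\|v^k-z\|^2+t_k(\mu+1-t_k)\|d^k\|^2.$$

By (7), $\mu+1-t_k\ge\theta^2/(1-\theta)>0$. We combine (18) with the identity

$$\frac{\|s^k\|^2}{1-\theta_k}=\|d^{k+1}\|^2-\theta_k\|d^k\|^2+\frac{\theta_k}{1-\theta_k}\|d^{k+1}-d^k\|^2$$

and the inequalities
$$\frac1{1-\theta}-\frac1{1-\theta_k}\ge\theta-\theta_k,\qquad t_{k+1}\theta_k(1+\theta_k)\le\frac{\mu\theta_k}\theta.$$
This gives

$$\begin{aligned}W_{k+1}(z)-W_k(z)&\le-\mu(\theta-\theta_k)\big(\|d^k\|^2+\|s^k\|^2\big)-\mu\theta_k\|d^{k+1}-d^k\|^2\\&\le-\frac{\mu\theta}2\|d^{k+1}-d^k\|^2,\end{aligned}\tag{22}$$

because $d^{k+1}-d^k=s^k-(1-\theta_k)d^k$.

Let $W_k=\min_{z\in\Gamma}W_k(z)$. Applying (22) from step $k$ onward with $z=P_\Gamma v^k$ shows that $\|x^j-x^k\|\le M\sqrt{W_k}$ for all $j\ge k$. For $n\ge1$, put $D=\sum_{j=k}^{k+n-1}\|d^{j+1}-d^j\|$. Then

$$n\|d^k\|\le\|x^{k+n}-x^k\|+nD,\qquad\|d^{k+1}\|\le\|d^k\|+D.$$

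With (20), these inequalities yield $\sqrt{W_k}\le M\sqrt{W_k}/n+MD$, where $M$ is independent of $k$ and $n$. Fix $n\ge2M$. By Cauchy–Schwarz and (22),
$$W_k\le4M^2D^2\le M'(W_k-W_{k+n})$$
with $M'$ independent of $k$. Thus $W_k$ decays linearly, and $\|x^k-x^*\|\le M\sqrt{W_k}$. □

### 3.3. Sharpness of the Rates

We first produce an oscillation across $\Gamma$ that rule (3) damps only to the order $1/k$. Consider the scalar recurrence

$$\xi^0=\xi^1=1,\qquad\xi^{k+1}=m_k\big(\xi^k+\theta_k(\xi^k-\xi^{k-1})\big),\qquad\theta_k\in[0,\theta],\tag{23}$$

and the property

$$|\xi^n|\ge c_0|\xi^k|\quad\text{whenever }1\le k<n\text{ and }\theta_j=\theta\text{ for all }k<j<n.\tag{24}$$

For $n=k+1$, the condition on the $\theta_j$ is vacuous.

**Lemma 8.** (a) *If the $m_k$ are real and $m_k\le-1/(1+2\theta)$, then (24) holds with $c_0=1/3$.*

(b) *If the inequality in (13) fails, there are $a,b\in\mathbb C$ with $|a|,|b|<1$ and $c_0\in(0,1)$ such that (24) holds, for every choice of the $\theta_k$, when*

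$$m_k\equiv m=(1-\alpha+\alpha a)(1-\tau+\tau b).\tag{25}$$

*Proof.* (a) The signs of $\xi^1,\xi^2,\dots$ alternate. For $k\ge2$,
$$|\xi^{k+1}|=|m_k|\big((1+\theta_k)|\xi^k|+\theta_k|\xi^{k-1}|\big).$$
Thus $|\xi^{k+1}|\ge|\xi^k|/3$ for all $k\ge1$. If $k\ge2$ and $\theta_k=\theta$, then also $|\xi^{k+1}|\ge\min\{|\xi^k|,|\xi^{k-1}|\}$. These two facts give (24).

(b) For small $\omega>0$, put $\zeta=e^{i\omega}$ and $m=\zeta/(1+\theta-\theta/\zeta)$. Then $0<|m|<1$ and

$$\log m=i(1-\theta)\omega-\tfrac12\theta(1+\theta)\omega^2+O(\omega^3).$$

The numbers $\beta_1=\nu\alpha/(1-\alpha)$ and $\beta_2=\nu\tau/(1-\tau)$ have sum $1$. Define $a$ and $b$ by $m^{\beta_1}=1-\alpha+\alpha a$ and $m^{\beta_2}=1-\tau+\tau b$, so that (25) holds. We have

$$\begin{aligned}\alpha(|a|^2-1)&=|m^{\beta_1}|^2-1+\frac{1-\alpha}\alpha|1-m^{\beta_1}|^2\\&=\beta_1\big[\nu(1-\theta)^2-\theta(1+\theta)\big]\omega^2+O(\omega^3).\end{aligned}$$

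Hence $|a|<1$ for small $\omega$, and likewise $|b|<1$.

Let $r=(1-\theta)/3$ and $\vartheta=\theta/(1-r)<1$. Decrease $\omega$ until $|\zeta-1|\le r$ and $|m-1|\le(1-\vartheta)r$. The ratios $w_k=\xi^k/\xi^{k-1}$ obey

$$w_1=1,\qquad w_{k+1}=m\big(1+\theta_k(1-1/w_k)\big).$$

By induction, they are well defined and satisfy $|w_k-1|\le r$. When $\theta_j=\theta$, we have $w_{j+1}-\zeta=m\theta(1/\zeta-1/w_j)$, so $|w_{j+1}-\zeta|\le\vartheta|w_j-\zeta|$. Under the condition in (24), it follows that $|w_j|\ge1-2r\vartheta^{j-k-1}$ for $k<j\le n$. We may therefore take $c_0=\prod_{j\ge0}(1-2r\vartheta^j)>0$. □

**Lemma 9.** *Let $x^k=(\xi^k,p^k)$ be a maximal sequence in $\mathbb R\oplus X$ or $\mathbb C\oplus X$, where $X$ is a Hilbert space. Suppose that $\xi^1=1$, that (24) holds with $c_0\in(0,1)$, and that $\|p^k-p^{k-1}\|\le1/(2k)$ for all $k>k_0$, where $k_0\ge1$. Then $|\xi^n|\ge c/n$ for all $n\ge1$, with $c$ depending only on $c_0$ and $k_0$.*

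*Proof.* If no $k$ with $k_0<k<n$ has $\theta_k<\theta$, then (24) gives $|\xi^n|\ge c_0^{k_0}$. Otherwise take the largest such $k$. By maximality, $\|d^k\|>1/k$, so $|\xi^k-\xi^{k-1}|\ge1/(2k)$. Since $|\xi^{k-1}|\le|\xi^k|/c_0$, we get $|\xi^k|\ge c_0/(4k)$. Then (24) gives $|\xi^n|\ge c_0^2/(4n)$. □

**Theorem 10.** *Let $\Gamma$ be any nonempty closed convex subset of a real Hilbert space $H$, and let $\alpha,\tau,\theta\in(0,1)$. Assume one of the following.*

(i) *$\Gamma$ has codimension at least two and $\theta(1+\theta)>\nu(1-\theta)^2$.*

(ii) *$\Gamma$ has codimension at least one and $(2\tau-1)(1+2\theta)>1$.*

*Then there are nonexpansive $U,T:H\to H$ such that the SCFP with $A=I$ is regular, has solution set $\Gamma$, and admits a maximal sequence with $x^0=x^1$ and*

$$\liminf_{k\to\infty}k\operatorname{dist}(x^k,\Gamma)>0.\tag{26}$$

*If $\operatorname{ri}\Gamma=\emptyset$, the operators can be chosen so that this sequence and its limit $x^*$ also satisfy*

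$$\limsup_{k\to\infty}\sqrt k\,\|x^k-x^*\|>0.\tag{27}$$

*Proof. Step 1: a family of regular problems.* In case (i), let $\mathbb K=\mathbb C$, viewed as a real plane, and take $a,b,m$ from Lemma 8(b). In case (ii), let $\mathbb K=\mathbb R$ and $a=1$, and choose $b\in(-1,0)$ so that $m:=1-\tau+\tau b=-1/(1+2\theta)$.

After a translation, $H=\mathbb K\oplus X$ and $0\in\Gamma\subset X$. Write $P$ for the projection of $X$ onto $\Gamma$, and put $\sigma=(1-|b|^2)^{1/2}$. Call $G:[0,\infty)\times X\to\Gamma$ *admissible* if

$$\|G(\rho,p)-G(\rho',p')\|^2\le\sigma^2(\rho-\rho')^2+\|p-p'\|^2,\tag{28}$$

$$\|G(\rho,p)-Pp\|\le\rho^{3/2}.\tag{29}$$

For instance, $G_0(\rho,p)=Pp$ is admissible. Given an admissible $G$, define

$$U(\xi,p)=(a\xi,p),\qquad T(\xi,p)=\big(b\xi,G(|\xi|,p)\big).$$

Both operators are nonexpansive, and $\operatorname{Fix}(T)=\Gamma\subset\operatorname{Fix}(U)$. The first and third inequalities in (4) are immediate. The second holds because $b\ne1$ and $\operatorname{dist}(p,\Gamma)\le\|p-G(|\xi|,p)\|$. So the problem is regular.

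*Step 2: estimates uniform in $G$.* Let $x^k=(\xi^k,p^k)$ be the maximal sequence with $x^0=x^1=(1,0)$. Put

$$\rho_k=|\xi^k+\theta_k(\xi^k-\xi^{k-1})|,\qquad w^k=p^k+\theta_k(p^k-p^{k-1}).$$

Then $\xi^k$ obeys (23) with $m_k=m$, and

$$p^{k+1}=(1-\tau)w^k+\tau G(\rho_k,w^k).\tag{30}$$

By (12), $\rho_{k+1}\le|m|\rho_k+1/(k+1)$. Hence $\rho_k\le M/k$ by (6).

Let $\beta=\tau/(1-\tau)$ and $R=(1-\tau)I+\tau P$. The point $Rw$ minimizes $\beta\operatorname{dist}(\cdot,\Gamma)^2+\|\cdot-w\|^2$, and $\|Rw-w\|=\beta\operatorname{dist}(Rw,\Gamma)$. Strong convexity therefore gives

$$\beta(1+\beta)\operatorname{dist}(Rw^k,\Gamma)^2+\|Rw^k-p^k\|^2\le\beta\operatorname{dist}(p^k,\Gamma)^2+\theta^2\|p^k-p^{k-1}\|^2.$$

Define $N_k\ge0$ by
$$N_k^2=\beta(1+\beta)\operatorname{dist}(p^k,\Gamma)^2+\|p^k-p^{k-1}\|^2,$$
and let $q_0=\max\{\theta,\sqrt{1-\tau}\}<1$. The last inequality and the triangle inequality yield

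$$N_{k+1}\le q_0N_k+(1+\beta)\|p^{k+1}-Rw^k\|=q_0N_k+\beta\|G(\rho_k,w^k)-Pw^k\|.\tag{31}$$

Since $N_1=0$, (6) and (29) give $N_k\le Mk^{-3/2}$. Lemmas 8 and 9 now show that $|\xi^k|\ge c/k$, which proves (26). As $|\xi^{k+1}|=|m|\rho_k$, we have, for all $k\ge1$,

$$\frac{c_1}k\le\rho_k\le\frac{c_2}k,\qquad\|p^k-p^{k-1}\|\le Mk^{-3/2},\tag{32}$$

with positive constants independent of the admissible map $G$.

*Step 3: turning oscillation into motion along $\Gamma$.* Assume that $\operatorname{ri}\Gamma=\emptyset$, and put $c_3=c_1/(4c_2)$. Given $\pi,\varepsilon,z,e,L$ as in Lemma 3, applied in $X$, define

$$J=(c_3\varepsilon^2,2\varepsilon^2),\qquad\chi(\rho)=\sigma\operatorname{dist}(\rho,\mathbb R\setminus J),\qquad h(\rho,p)=\sqrt{L(p)^2+\chi(\rho)^2}-L(p)$$

for $\rho\ge0$ and $p\in\Gamma$. The function $h$ vanishes for $\rho\notin J$. For $\rho\in J$, (10) gives

$$0\le h(\rho,p)\le\frac{\chi(\rho)^2}{2\varepsilon}\le\frac{\rho^2}{2\varepsilon}\le\rho^{3/2}.\tag{33}$$

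The map $(\rho,p)\mapsto p+h(\rho,p)e$ preserves the component of $p$ orthogonal to $e$. It replaces the coordinate $L(p)$ by the Euclidean norm of $(L(p),\chi(\rho))$. It therefore satisfies the inequality (28) on $[0,\infty)\times\Gamma$.

Now take a finite or infinite sequence of such data, indexed by $n$, with $2\varepsilon_{n+1}^2<c_3\varepsilon_n^2$. The intervals $J_n$ are disjoint and can accumulate only at $0$. Put

$$F(\rho,p)=p+\sum_nh_n(\rho,p)e_n,\qquad G(\rho,p)=P\big(F(\rho,Pp)\big).\tag{34}$$

Every segment in $(0,\infty)\times\Gamma$ splits into finitely many pieces, on each of which at most one summand is nonzero. Hence $F$ is $1$-Lipschitz for the norm $(\sigma^2\rho^2+\|p\|^2)^{1/2}$. This extends to $\rho=0$ by (33). It follows that $G$ is admissible.

We choose the data recursively. Let $G_{n-1}$ be the map (34) built from the first $n-1$ terms, and let $\tilde p^k$ be the second component of its maximal sequence. By (32), the last term of (31) eventually vanishes for this sequence. Hence $\tilde p^k$ converges linearly to some $\pi_n\in\Gamma$.

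Apply Lemma 3 at $\pi_n$. Because that convergence is linear, we can take $\varepsilon_n$ so small that $2\varepsilon_n^2<c_3\varepsilon_{n-1}^2$ (if $n>1$) and

$$k_n:=\Big\lfloor\frac{c_1}{2\varepsilon_n^2}\Big\rfloor\ge1,\qquad\|\tilde p^{k_n}-\pi_n\|\le\frac{\varepsilon_n}n.$$

From now on, $G$ is built from all the terms and $x^k$ is its maximal sequence. For $k\le k_n$, (32) gives $\rho_k\ge2\varepsilon_n^2$, and $G=G_{n-1}$ at such values of $\rho$. The two sequences therefore agree up to index $k_n$, so

$$\|p^{k_n}-\pi_n\|\le\varepsilon_n/n.\tag{35}$$

*Step 4: proof of (27).* Suppose that $\|x^k-x^*\|=o(k^{-1/2})$. By (32) and (35), as $n\to\infty$,

$$\sup_{k\ge k_n}\big(\|p^k-\pi_n\|+\|Pw^k-\pi_n\|\big)=o(\varepsilon_n).\tag{36}$$

Let $n$ be large; the constants below do not depend on $n$. Consider the integers $k$ with

$$c_2\varepsilon_n^{-2}\le k\le2c_2\varepsilon_n^{-2}.\tag{37}$$

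They exceed $k_n$ and satisfy $2c_3\varepsilon_n^2\le\rho_k\le\varepsilon_n^2$. Thus only the $n$th term of (34) is active, and $\sigma c_3\varepsilon_n^2\le\chi_n(\rho_k)\le\varepsilon_n^2$. By (10) and (36),

$$\varepsilon_n\le L_n(Pw^k)\le9\varepsilon_n,\qquad\langle e_n,z_n-Pw^k\rangle\ge\varepsilon_n/9.$$

Consequently, $h:=h_n(\rho_k,Pw^k)$ lies between $c\varepsilon_n^3$ and $\varepsilon_n^3$, and

$$\begin{aligned}\|G(\rho_k,w^k)-z_n\|^2&\le\|Pw^k+he_n-z_n\|^2\\&\le\|w^k-z_n\|^2-\tfrac29h\varepsilon_n+h^2\le\|w^k-z_n\|^2-c\varepsilon_n^4.\end{aligned}$$

Put $\psi_k=\|p^k-z_n\|^2$. By (30), convexity of the squared norm, (5), and (32),

$$\psi_{k+1}-\psi_k-\theta_k(\psi_k-\psi_{k-1})\le M\varepsilon_n^6-c\varepsilon_n^4.$$

By (8), $\hat\psi_k$ decreases by at least $c\varepsilon_n^4/2$ at each step in (37). Its total decrease over these steps is therefore at least a fixed positive multiple of $\varepsilon_n^2$.

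However, (36) and $\|z_n-\pi_n\|=\varepsilon_n$ give $\psi_k=\varepsilon_n^2+o(\varepsilon_n^2)$ uniformly for $k\ge k_n$. Since the weights (7) are bounded, $\hat\psi_k=\varepsilon_n^2+o(\varepsilon_n^2)$ uniformly for $k>k_n$. This contradiction proves (27). □

We say that the *worst-case order is exactly $k^{-p}$* if every sequence under consideration has error $O(k^{-p})$ and at least one has an error that is not $o(k^{-p})$.

**Corollary 11.** *Fix a nonempty closed convex set $\Gamma\subset H_1$, and consider Algorithm 4 on all regular problems with solution set $\Gamma$.*

(a) *Let $\Gamma$ have codimension at least two, and fix $\alpha,\tau,\theta$. If (13) holds, convergence is always linear. Otherwise, the worst-case order is exactly $1/k$ when $\operatorname{ri}\Gamma\ne\emptyset$, and exactly $1/\sqrt k$ when $\operatorname{ri}\Gamma=\emptyset$.*

(b) *Let $\dim H_1<\infty$, fix $\theta\in(0,1)$, and allow all $\alpha$ and $\tau$. Convergence is always linear if and only if $\operatorname{int}\Gamma\ne\emptyset$. Otherwise, the worst-case order is exactly $1/k$.*

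*Proof.* Combine Theorem 6, Proposition 7, and Theorem 10. In (b), a convex set with empty interior lies in a hyperplane, and condition (ii) of Theorem 10 holds for $\tau$ close to $1$. □

### 3.4. The Inertial CQ Algorithm

The operators in Theorem 10 were built for the purpose. The exponent $1/2$ also arises with projections onto explicit cones, and the lower bound then holds at every large index. The range of step sizes below is the one in which constant inertia is unstable in the scalar example of [11, Example 10].

**Proposition 12.** *Let $\tau,\theta\in(0,1)$ satisfy $(2\tau-1)(1+2\theta)>1$. In $H_1=H_2=\mathbb R\oplus\ell^2$, put*

$$C=\mathbb R\times\ell^2_+,\qquad Q=\{0\}\times\ell^2_+,\qquad A(\xi,p)=\Big(\xi,\ \big(\tfrac\varepsilon n(2^{-n}p_n-\xi)\big)_{n\ge1}\Big).$$

*Let $\gamma=2\tau/\|A\|^2$, with $\varepsilon>0$ sufficiently small. Then the CQ algorithm (2) converges linearly from every starting point. Its inertial version*

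$$x^{k+1}=P_C\big(y^k-\gamma A^*(I-P_Q)Ay^k\big),\qquad y^k=x^k+\bar\theta_k(x^k-x^{k-1}),$$

*started at $x^0=x^1=(1,0)$, converges to a solution $x^*$ and satisfies, for all large $k$,*

$$\frac c{\sqrt k\,(\log k)^2}\le\|x^k-x^*\|\le\frac M{\sqrt k}.$$

*Proof.* Take $U=P_C$ and $T=2P_Q-I$, so that $u=I-\gamma A^*(I-P_Q)A$. Here $\Gamma=\{0\}\times\ell^2_+$. For $x=(\xi,p)$,
$$\operatorname{dist}(x,\Gamma)\le\operatorname{dist}(x,C)+|\xi|\le\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q),$$
so the problem is regular. It remains regular with $U=2P_C-I$, and for that choice (2) is Algorithm 4 with $\alpha_k=1/2$ and $\theta_k=0$. Its linear convergence follows from (15), which makes both $\operatorname{dist}(x^k,\Gamma)$ and $\|x^{k+1}-x^k\|\le2\operatorname{dist}(x^k,\Gamma)$ decay geometrically.

For the inertial sequence, write $x^k=(\xi^k,p^k)$, $y^k=(\eta^k,w^k)$, and $g_n^k=\max\{\eta^k-2^{-n}w_n^k,0\}$. By induction, the coordinates of $p^k$ are nonnegative and nondecreasing in $k$, the point $u(y^k)$ lies in $C$, and

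$$\xi^{k+1}=(1-\gamma)\eta^k-\gamma\varepsilon^2\sum_n\frac{g_n^k}{n^2},\qquad p_n^{k+1}=w_n^k+\frac{\gamma\varepsilon^2}{n^22^n}g_n^k.\tag{38}$$

In particular, this is a maximal sequence of Algorithm 4 with $U=P_C$. Theorem 6 gives convergence and the upper bound.

We have $0\le g_n^k\le\max\{\eta^k,0\}$ and $\lambda\ge\|A(1,0)\|^2=1+\varepsilon^2\sum_n n^{-2}$. Moreover, $\lambda\to1$ as $\varepsilon\to0$. For small $\varepsilon$, it follows that $\xi^{k+1}=m_k\eta^k$ with

$$1-2\tau\le m_k\le1-\gamma\le-\frac1{1+2\theta}.$$

By (6) and (12), $|\eta^k|\le M/k$ with $M$ independent of $\varepsilon$. Then (38) gives
$$\|p^{k+1}-p^k\|\le\theta\|p^k-p^{k-1}\|+M\varepsilon^2/k.$$
Using (6), fix $\varepsilon$ so small that $\|p^k-p^{k-1}\|\le1/(2k)$ for all $k$. Lemmas 8(a) and 9, together with the alternation of signs, show that $\eta^k\ge c/k$ for odd $k$.

Applying (6) to the increments of the $n$th coordinate in (38) and summing, we obtain

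$$w_n^k\le p_n^{k+1}\le Mn^{-2}2^{-n}\log(k+1),$$

with $M$ independent of $n$ and $k$. Given a large integer $K$, choose $n$ with $4^{n-1}<K\le4^n$. For $K\le k<2K$, we then have $2^{-n}w_n^k\le M/(nK)$. Thus $g_n^k\ge c/K$ for all odd $k$ in this range. Since $p_n^k$ is nondecreasing in $k$, (38) yields

$$\|x^*-x^K\|\ge p_n^{2K}-p_n^K\ge cn^{-2}2^{-n}\ge\frac c{\sqrt K(\log K)^2}.\qquad\square$$

**Remark 13.** The codimension assumption in Theorem 10 cannot be weakened to $\operatorname{int}\Gamma=\emptyset$. Let $H_1=\ell^2$ and $\Gamma=\ell^2_+$, whose relative interior is empty. The inequality $\langle s^k,z-y^k\rangle\ge0$ for $z\in\Gamma$ forces $s^k\ge0$ coordinatewise. By (12), the negative part of $d^k$ has norm at most $\theta^{k-1}\|d^1\|$. For a regular problem, (15) then gives

$$\operatorname{dist}(x^{k+1},\Gamma)\le q\operatorname{dist}(y^k,\Gamma)\le q\big(\operatorname{dist}(x^k,\Gamma)+\theta^k\|d^1\|\big).$$

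Hence $\|s^k\|\le2\operatorname{dist}(y^k,\Gamma)$ and $\|d^k\|$ decay linearly, and so does the error. The same cone therefore always gives linear convergence in $\ell^2$, yet it has worst-case order $1/\sqrt k$ in $\mathbb R\oplus\ell^2$ under condition (ii) of Theorem 10.

In summary, the worst-case order of the inertial algorithm on regular problems is now determined for all solution sets with nonempty interior and all those of codimension at least two. We have not found the exact parameter threshold in codimension one, and we have not classified the sets with empty interior and dense affine hull.
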